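# On the Worst-Case Efficiency of kd-Trees for Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kd-tree answers nearest neighbor queries among $n$ points of $\mathbf{R}^d$ using $O(dn)$ storage and only axis-parallel cuts. Maneewongvatana and Mount showed that one variant visits $O(d^{k+2})$ leaves in expectation when data and queries are uniformly distributed on a $k$-flat. We ask how well kd-trees can perform when the only assumption is that the data have intrinsic dimension $k$, in a sense that includes doubling dimension.

We give a randomized splitting method for which, with probability at least $1-1/n$, *every* $(1+\epsilon)$-approximate query in the $L_p$ metric, for $0<\epsilon\le1$, visits at most $f\epsilon^{-k}\log(n\Delta)$ nodes. Here $\Delta$ is the ratio of the largest to the smallest interpoint distance in the max metric. If the nodes store bounding boxes, then $f=(\log k)^{(1+o(1))k}$ for the max metric, independently of $d$, and $f=\tilde O(d^{k/p})$ for fixed $k$ and finite $p$. An ordinary kd-tree achieves these bounds with an extra factor $O(d)$. The bounds for $\epsilon=1$ also hold in expectation for exact search, when the query is a randomly withheld data point.

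No splitting method can do much better. In the max metric there is a data set on which every kd-tree needs $(\log k)^{(1-o(1))k}$ nodes for some query. For fixed integer $k>p$ there is one on which every kd-tree needs $\tilde\Omega(d^{k/p})$ nodes, or $\tilde\Omega(d^{k/p-1})$ with bounding boxes.

**Keywords:** Nearest neighbor searching, kd-trees, splitting methods, doubling dimension, lower bounds.

## 1 Introduction

Let $S$ be a set of $n$ data points in $\mathbf{R}^d$, with distances measured in a Minkowski metric $L_p$. A nearest neighbor query asks for the point of $S$ closest to a query point $q$. A $(1+\epsilon)$-approximate query accepts any point at most $1+\epsilon$ times as far away. The classical bounds for answering such queries with kd-trees are exponential in $d$, yet the trees are often fast on high dimensional data. The usual explanation is that the data have low intrinsic dimension.

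Maneewongvatana and Mount [MM01] proved a form of this explanation. If data and queries are uniformly distributed on a $k$-flat, then their canonical sliding-midpoint tree visits $O(d^{k+2})$ leaves in expectation. They also observed that moving the points off the flat can raise the count to $2^d$. This leaves two questions. Can a kd-tree exploit low dimension by itself, without flatness and without a distribution? And is a factor of the form $d^{\Theta(k)}$ a real cost of cutting along the axes?

We show that the answer to the first question is yes, and that the answer to the second is yes for every Minkowski metric except the max metric. Our main result is an upper bound for a new randomized method, the *skewed split*. The method does not rotate or replicate the data, and it does not need to know $k$, $p$ or $\epsilon$. For any data set of dimension $k$, with high probability, the bound holds for all queries simultaneously.

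The table shows the number of nodes visited by a 2-approximate query. The upper bounds omit a factor $\log(n\Delta)$. The last two rows assume fixed $k$ and $p$ and hide powers of $\log d$, and their lower bounds assume an integer $k>p$.

| Metric | Pruning by | Skewed split | Every splitting method |
|---|---|---|---|
| $L_\infty$ | bounding boxes | $(\log k)^{(1+o(1))k}$ | $(\log k)^{(1-o(1))k}$ |
| $L_p$ | bounding boxes | $\tilde O(d^{k/p})$ | $\tilde\Omega(d^{k/p-1})$ |
| $L_p$ | cells | $\tilde O(d^{k/p+1})$ | $\tilde\Omega(d^{k/p})$ |

The same upper bounds hold in expectation for exact search, when the query is a point withheld at random from the data. The $L_p$ lower bounds use a slightly perturbed grid on a $k$-flat, and a bound of $d^{\Omega(k)}$ remains even when the query is drawn uniformly from the part of the flat that the grid occupies.

Our analysis also applies to the sliding-midpoint method, provided that each cut is displaced at random by a small fraction of the side length. For a fraction $1/\mathrm{poly}(d)$, with high probability every approximate query visits $(2d/\epsilon)^{O(k)}\log(n\Delta)$ nodes. We prove no upper bound for the deterministic sliding-midpoint method or for the median split.

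Section 2 reviews related work, and Section 3 defines the trees. Section 4 proves a packing theorem, from which Section 5 derives the query bounds. Sections 6 and 7 give the lower bounds.

## 2 Prior Work

Kd-trees are due to Bentley [Ben75], and Friedman, Bentley and Finkel [FBF77] gave the first expected-case analysis of nearest neighbor searching with them. Arya, et al. [AMN+98] obtained worst-case bounds for approximate searching from a *packing constraint*, which limits the number of large disjoint cells meeting a ball. The sliding-midpoint method satisfies such a constraint [MM99]. These bounds are exponential in $d$.

Dasgupta and Freund [DF08] gave a set of doubling dimension $O(\log d)$ on which a kd-tree needs $d$ levels to halve the diameter of its cells. Much subsequent work has therefore used random directions [DF08, DK10, DS13] or a random rotation [Vem12]. Both [DF08] and [Vem12] use randomly displaced cuts, and [DK10] proves a packing lemma for random projection trees. Bazzani and Dasgupta [BD26] analyze kd-trees for full dimensional distributions, and list the case of low intrinsic dimension as open. For R-trees there are cost models based on fractal dimension [KPF01].

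Structures built from nets are known to adapt to doubling dimension [KL04, HM06]. The structure of [HM06] uses $2^{O(k)}\log n+\epsilon^{-O(k)}$ distance computations. Our upper bounds do not improve on this, and our lower bounds show that kd-trees cannot match it.

The skewed split borrows two ideas. It locates a window for the cut by the repeated-squaring argument of Indyk's max-metric structure [Ind01]. A related argument of Seymour [Sey95] was applied to axis-parallel trees by Charikar and Hu [CH22]. Within the window we use a truncated exponential distribution, as in Bartal's decompositions [Bar96]. Indyk's structure replicates points and has approximation factor $O(\log\log d)$. Andoni, Croitoru and Pătraşcu [ACP08] proved its tradeoff optimal for decision trees, and the doubly exponential distribution in Section 7 is modeled on theirs.

## 3 Background

Fix $1\le p\le\infty$ and put $\kappa=d^{1/p}$, so that $\|x\|_\infty\le\|x\|_p\le\kappa\|x\|_\infty$. Distances are $L_p$ distances unless stated otherwise. We write $\log$ for the base 2 logarithm, and $C$ for an absolute constant that may change from line to line. The set $S$ consists of $n\ge2$ distinct points.

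For a finite set $Y$, let $\Phi(Y)$ be the ratio of its largest to its smallest interpoint distance. We say that $S$ has *dimension at most* $k$, where $k\ge1$, if

$$|Y|\le(4\Phi(Y))^k\qquad\text{for all }Y\subseteq S\text{ with }|Y|\ge2.$$

A subset of a $k$-flat qualifies, because comparing volumes gives $|Y|\le(1+2\Phi(Y))^k$. In particular, we may assume $k\le d$. A set of doubling dimension $k$ (every ball is covered by $2^k$ balls of half the radius) also qualifies, by halving $\lfloor\log\Phi(Y)\rfloor+2$ times. Let $\Delta$ be the ratio $\Phi(S)$ computed in the max metric.

Each node of a kd-tree has a closed rectangular *cell* and holds a set of data points. An internal node divides both by an axis-orthogonal hyperplane, and a leaf holds at most one point. The trees we construct start from a smallest bounding hypercube and have no empty leaves. In an *ordinary* kd-tree the *region* of a node is its cell. In a *boxed* kd-tree the region is the bounding box of the node's points, and each node also stores one of these points. Our trees use $O(dn)$ storage in either case.

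We answer queries by *priority search* [AMN+98]. A queue, initially holding the root, is keyed by the distance from $q$ to a node's region. Ties go to the node inserted last. The search repeatedly extracts the node with the smallest key, and stops if this key is at least $1/(1+\epsilon)$ times the distance to the best point seen. Otherwise it *visits* the node, examining its stored point, if any, and inserting its children. Exact search is the case $\epsilon=0$.

Let $r$ be the distance from $q$ to its nearest neighbor. A node is *unavoidable* if its region is at distance less than $r/2$ from $q$. For $\epsilon\le1$, a search that prunes by distance to regions must visit every unavoidable node, in whatever order it proceeds. Our lower bounds count these nodes.

We consider two splitting methods. Each assigns to an internal node $v$ a *scale* $\ell(v)$.

**Jittered sliding-midpoint:** This is an ordinary kd-tree with a parameter $0<\sigma\le1/5$. Let $w$ be the length of the cell's longest side. The scale is $w$ rounded up to a power of two. The *initial splitting value* $t$ is uniform among the positions within $\sigma w$ of the midpoint of this side. If one side of the hyperplane has no data points, the hyperplane slides to the first data point, which is given to that side as a *sliding leaf*.

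**Skewed split:** This is a boxed kd-tree. The scale is the longest side of the bounding box, rounded up to a power of two. A *phase* begins at the root and at each internal node whose scale is less than its parent's. It consists of that node and its descendants of the same scale $\ell$.

At the start of a phase we try $K=1,2,\ldots$ in turn. We put $\rho=\ell/(16K)$ and greedily choose a maximal subset of the node's points whose pairwise max-metric distances exceed $\rho$. We stop when its size $m$ is at most $2^{2^K}$. These $m$ points are the *landmarks*, and each point of the node is assigned to a landmark within max-metric distance $\rho$.

To split a node of the phase, take the longest side of its bounding box, and let $z$ be the midpoint. A landmark is *active* if some point of the node is assigned to it. Orient the axis so that at most half of the active landmarks lie strictly above $z$. Let $g_j$ be the fraction of them lying strictly above $z+3j\rho$. Take the least $j\ge0$ with $g_{j+1}\ge g_j^2$, and put $M=g_j^{-3}$. Draw $U$ uniformly from $[1,M]$ and cut at

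$$t=z+(3j+1+\log_M U)\rho .$$

To see that this is well defined, note that the highest point lies above $z+\ell/4=z+4K\rho$. Its landmark lies above $z+3K\rho$, so $g_K\ge1/m\ge2^{-2^K}$. Since $g_0\le1/2$, we cannot have $g_{j+1}<g_j^2$ for all $j<K$. Hence $j<K$, $0<g_j\le1/2$, and both children are nonempty. No sliding occurs.

The skewed tree can be turned into an ordinary kd-tree.

**Trimmed skewed split:** Follow the skewed tree from the top down. Before making the cut of a node $v$, make $2d$ extra cuts, one for each coordinate direction. Each passes through an extreme remaining point and splits it off as a leaf on the outer side. After these cuts the cell lies within the bounding box of $v$. Omit the cut of $v$ if it no longer separates the remaining points, and stop whenever just one point remains.

For both the jittered and the skewed method, scales never increase along a path. They lie in a fixed set $\Lambda$ of $L\le\log\Delta+2$ consecutive powers of two.

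## 4 A Packing Theorem

The main result of this section is a packing constraint that is exponential only in $k$. The difficulty is fragmentation. A tiny cluster can be cut many times along different axes, and each of its pieces may belong to a different large cell.

Here is an overview. We charge a *toll* for moving from a node to a child. A cut is allowed to have high density at a location only if that location expects to pay a high toll. If the tolls along every path are bounded, then a small cube is broken into few pieces. We prove this with an exponential tail bound, summed over all scales, which allows a union bound over the data set.

We say that a method has *budget* $B$ on $S$ if each internal node $v$ can assign tolls $\tau^-,\tau^+\ge0$ to its lower and upper child, before its initial splitting value $t$ is drawn, so that the following hold.

(T1) Given all earlier choices, the distribution function $F$ of $t$ has a density, and almost everywhere
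$$\ell(v)F'\le\tau^+F+\tau^-(1-F).$$

(T2) On every path from the root to a leaf, the tolls charged by the nodes of any one scale sum to at most $B$.

Let $K_0$ be the least positive integer with $k\log(64K_0\kappa)\le2^{K_0}$, and define

$$\lambda=K_0\ln(64K_0\kappa).$$

For the max metric, $\lambda=O(\log k\log\log k)$ as $k$ grows. For fixed $k$ and any $p$, we have $\lambda=O(\log d\log\log d)$ as $d$ grows.

**Lemma 4.1.** *Jittered sliding-midpoint has budget $2d/\sigma$, and each of its paths has at most $2d$ nodes of any one scale. If $S$ has dimension at most $k$, then the skewed split has budget $55k\lambda$.*

**Proof** For the jittered method the density is at most $1/(2\sigma w)\le1/(\sigma\ell)$, so both tolls may be $1/\sigma$. A cut multiplies the side length by at most $0.7$, except in a sliding leaf. Since $0.7^2<1/2$, a path cuts each axis at most twice at one scale.

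For the skewed split, the landmarks have $\Phi\le16K\kappa$, so $m\le(64K\kappa)^k$. Hence $K\le K_0$ and $K\ln m\le k\lambda$. Write $g=g_j$. Within the window from which $t$ is drawn,

$$\ell F'=16K\ln M\left(F+\frac1{M-1}\right).$$

Thus (T1) holds with $\tau^+=16KM\ln M/(M-1)$ and $\tau^-=\tau^+/M$. Since $M=g^{-3}\ge8$,

$$\tau^+\le55K\ln\frac1g,\qquad \tau^-\le55Kg^3\ln\frac1g\le55Kg^2\le55K\ln\frac1{1-g^2}.$$

Let $m(w)$ be the number of this phase's landmarks that are active at a node $w$. The landmarks active at the upper child lie above $z+3j\rho$, so they form a fraction at most $g$ of those active at $v$. The landmarks active at the lower child lie at or below $z+3(j+1)\rho$, so they form a fraction at most $1-g_{j+1}\le1-g^2$.

The toll from $v$ to a child $w$ is therefore at most $55K\ln(m(v)/m(w))$. Along a path through one phase, this telescopes to at most $55K\ln m$. □

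A cube $Q$ *reaches* the root. It reaches a child if it reaches the parent and meets the child's closed side of the parent's *initial* splitting hyperplane. A cube that reaches an internal node reaches at least one of its children.

For $s\in\Lambda$, a node is *$s$-large* if it is internal and has scale at least $s$. It is *$s$-terminal* if it is not $s$-large, but all its proper ancestors are.

**Lemma 4.2.** *Suppose that the jittered or skewed method has budget $B$, and let $\eta=k/(10B)$. For each $s\in\Lambda$, fix an axis-parallel cube $Q_s$ of side $\eta s$, and let $Z_s$ be the number of $s$-terminal nodes that it reaches. Then for all $y\ge0$,*

$$\Pr\Big[\sum_s Z_s\ge e^k(L+3ky)\Big]\le e^{-y}.$$

**Proof** For $i\ge0$ put $\beta_i=2(3/2)^i$ and $c_i=(1+\beta_i)\eta2^{-i}$. Then $\sum_i c_i=10\eta=k/B$.

Let $\mathit{rem}(v)$ be $B$ minus the tolls charged at scale $\ell(v)$ on the path to $v$. Give an $s$-large node of scale $2^is$ the weight

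$$h_s(v)=\exp\Big(c_i\,\mathit{rem}(v)+B\sum_{j<i}c_j\Big),$$

and give an $s$-terminal node the weight $h_s=1$. All weights lie in $[1,e^k]$. If $w$ is a child of such an $s$-large node $v$, with toll $\tau$, then

$$h_s(w)\le h_s(v)e^{-c_i\tau}.\tag{1}$$

This is an equality if $w$ has the same scale as $v$. Otherwise it follows from $h_s(w)\le\exp(B\sum_{j<i}c_j)$ and $\tau\le\mathit{rem}(v)$.

Build the tree in $n-1$ steps, splitting one node at a time. Let $\Psi$ be the sum of $h_s(v)$ over all pairs for which $Q_s$ reaches an existing node $v$ that is either $s$-terminal, or $s$-large and not yet split. Initially $\Psi\le e^kL$, and finally $\Psi=\sum_sZ_s$. We will show that $e^{\theta\Psi}$ is a supermartingale for $\theta=1/(3ke^k)$. The lemma then follows from Markov's inequality.

Condition on the past and consider the split of $v$. By symmetry, assume that $\tau^+\ge\tau^-$.

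*One cube.* Suppose that $Q_s$ reaches $v$, where $s=2^{-i}\ell(v)$. Let $[y_0,y_1]$ be its projection on the splitting axis. Write $h=h_s(v)$, $P=F(y_0)$ and $a^\pm=\eta2^{-i}\tau^\pm$. By (1), the contribution of this cube to $\Psi$ increases by at most $G_i-Y_i$, where

$$G_i=\begin{cases}he^{-(1+\beta_i)a^+}&\text{if }y_0\le t\le y_1,\\0&\text{otherwise,}\end{cases}\qquad 
Y_i=\begin{cases}h(1-e^{-(1+\beta_i)a^+})&\text{if }t<y_0,\\h(1-e^{-(1+\beta_i)a^-})&\text{otherwise.}\end{cases}$$

On $[y_0,y_1]$, condition (T1) gives

$$\ell(v)F'\le\tau^+(F-P)+\tau^+P+\tau^-(1-P).$$

Gronwall's inequality yields $F(y_1)-P\le e^{a^+}(a^+P+a^-(1-P))$. Using $a^+\ge a^-$, and then $xe^{-x}\le1-e^{-x}$, we obtain

$$\beta_i\mathbf{E}G_i\le h\Big(P\beta_ia^+e^{-\beta_ia^+}+(1-P)\beta_ia^-e^{-\beta_ia^-}\Big)\le\mathbf{E}Y_i.\tag{2}$$

*All cubes.* Set $G_i=Y_i=0$ for the indices not covered above, and let $G=\sum G_i$ and $Y=\sum Y_i$. We have $\theta G_i\le1/3$, and so $e^{\theta G_i}\le3/2$. Therefore

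$$e^{\theta G}-1=\sum_i(e^{\theta G_i}-1)\prod_{j<i}e^{\theta G_j}\le\sum_i\theta G_i(3/2)^{i+1}=\frac34\theta\sum_i\beta_iG_i.$$

Also $Y_i\le e^kc_iB$, so $\theta Y\le1/3$ and $e^{-\theta Y}\le1-\frac34\theta Y$. It follows that

$$e^{\theta(G-Y)}\le e^{-\theta Y}+(e^{\theta G}-1)\le1+\frac34\theta\sum_i(\beta_iG_i-Y_i).$$

By (2), the right side has expectation at most 1. □

For $x\in S$ and $D\ge1$, define an *$(x,D)$-packing* to be a family of node sets $A_s$, for $s\in\Lambda$, with the following properties.

1. No node of $A_s$ is a sliding leaf or a proper ancestor of another node of $A_s$.
2. All proper ancestors of the nodes of $A_s$ are $s$-large.
3. Each node of $A_s$ holds a point within distance $Ds$ of $x$.

**Theorem 4.1.** *Let $S$ have dimension at most $k$, and suppose that the jittered or skewed method has budget $B\ge k$ on $S$. With probability at least $1-1/n$, for all $x\in S$ and $D\ge1$, every $(x,D)$-packing satisfies*

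$$\sum_s|A_s|\le(CBD/k)^k\log(n\Delta).$$

**Proof** Since $|A_s|\le n$, the bound is trivial for $D>n$. By rounding up, it suffices to treat integers $D\le n$.

Fix $x$ and $D$. For each $s$, among the data points within distance $Ds$ of $x$, choose a maximal subset with pairwise distances greater than $\eta s/2$. Its size is at most

$$f=\min\{n,\lfloor(160BD/k)^k\rfloor\}.$$

The cubes of side $\eta s$ centered on this subset cover all those data points. Arrange the cubes, with repetitions if needed, into $f$ sequences having one cube for each scale. These choices do not depend on the tree.

Over all $x$ and $D$ there are at most $n^3$ sequences. Apply Lemma 4.2 with $y=4\ln n$. With probability at least $1-1/n$, every sequence has $\sum_sZ_s\le e^k(L+12k\ln n)$.

A node of $A_s$ holds a point lying in one of the cubes of scale $s$. Since the node is not a sliding leaf, this cube reaches it. The cube therefore reaches an $s$-terminal node in its subtree. These subtrees are disjoint, so $\sum_s|A_s|\le fe^k(L+12k\ln n)$. □

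## 5 Query Bounds for Arbitrary Data

Let $q$ have nearest neighbor $x$ at distance $r$. An internal node is *relevant* if its region is within distance $r$ of $q$ and has diameter greater than $\epsilon r/2$. Let $N(\epsilon)$ be the maximum number of relevant nodes over all $q$. Taking $q$ to be a data point shows that the depth of the tree is at most $N(\epsilon)$.

The first part of the next lemma is the standard argument of [AMN+98].

**Lemma 5.1.** *In a tree without empty leaves, priority search visits $O(N(\epsilon))$ nodes for $0<\epsilon\le1$. Exact search visits $O(N(1)+n_q)$ nodes, where $n_q$ is the number of data points within distance $2r$ of $q$.*

**Proof** Only nodes with key at most $r$ are visited, and it suffices to count the internal ones.

Suppose that approximate search visits an internal node that is not relevant, with key $\delta$. In a boxed tree it examines a point of this node at once. In an ordinary tree some child always has the same key as its parent, so the search runs straight down to such a point. This point is at distance at most $\delta+\epsilon r/2$ from $q$. Hence $r\le2\delta$, and the distance is at most $(1+\epsilon)\delta$. All remaining keys are at least $\delta$, so the search stops.

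In exact search, consider the visited internal nodes that are not relevant for $\epsilon=1$. All their points are within distance $2r$ of $q$. Since no leaf is empty, there are fewer than $n_q$ such nodes. □

**Theorem 5.1.** *Let $S$ have dimension at most $k$ in $L_p$, where $1\le k\le d$. For each of the following trees, with probability at least $1-1/n$, the stated bound on the number of nodes visited by priority search holds for all $q\in\mathbf{R}^d$ and all $0<\epsilon\le1$.*

*(a) The skewed tree, with bounding boxes:* $\;(C\lambda d^{1/p}/\epsilon)^k\log(n\Delta)$.

*(b) The trimmed skewed tree:* $\;d\,(C\lambda d^{1/p}/\epsilon)^k\log(n\Delta)$.

*(c) The jittered sliding-midpoint tree:* $\;d\,\big(Cd^{1+1/p}/(k\sigma\epsilon)\big)^k\log(n\Delta)$.

**Proof** Assume the event of Theorem 4.1, with the budgets of Lemma 4.1. By Lemma 5.1 it suffices to bound $N(\epsilon)$.

Put $D=5\kappa/\epsilon$. In the skewed or jittered tree, call an internal node of scale $s$ *near* if all its points are within distance $Ds$ of $x$. The region of a node of scale $s$ has diameter at most $\kappa s$. If the node is relevant, then $r<2\kappa s/\epsilon$, and its points are within $2r+\kappa s\le Ds$ of $x$. So relevant nodes are near. Also, a child of a near node that has the same scale is near.

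For (a), let $A_s$ consist of the $s$-terminal children of the near nodes of scale $s$. These sets form an $(x,D)$-packing. Together with the near nodes of scale $s$, the nodes of $A_s$ form a forest of full binary trees, in which they are the leaves. So the number of near nodes is at most $\sum_s|A_s|$.

For (c), let $A_s$ consist of the near nodes of scale $s$ having no child of scale $s$. This is again an $(x,D)$-packing. By Lemma 4.1, the number of near nodes is at most $2d\sum_s|A_s|$.

For (b), each internal node $w$ of the skewed tree gives rise to at most $2d+1$ internal nodes of the trimmed tree. If $w$ has parent $v$, their cells lie within the bounding box of $v$. If one of them is relevant, then so is $v$. The trimmed tree therefore has at most $(2d+1)(2N(\epsilon)+1)$ relevant nodes, where $N$ refers to the skewed tree. □

**Corollary 5.1.** *Let $Z$ be any set of $n+1$ points of dimension at most $k$, and let $\Delta$ refer to $Z$. Choose $q$ uniformly from $Z$ and build one of the three trees on $Z\setminus\{q\}$. The expected number of nodes visited by exact search satisfies the corresponding bound of Theorem 5.1 with $\epsilon=1$.*

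**Proof** The event that the bound on $N(1)$ fails contributes $O(1)$, so it remains to bound the average of $n_q$. Let $r(q)$ be the distance from $q$ to the rest of $Z$.

Fix $y\in Z$ and an integer $j$. Consider the points $q$ with $2^j\le r(q)<2^{j+1}$ that are within distance $2r(q)$ of $y$. Their pairwise distances lie between $2^j$ and $2^{j+3}$, so there are at most $32^k$ of them. At most $\log(\kappa\Delta)+2$ values of $j$ occur. Summing over $y$ and $j$, the average of $n_q$ is at most $32^k(\log(\kappa\Delta)+2)$, which is within each of the bounds. □

In particular, the corollary applies, conditionally on the sample, when data and query are drawn independently from any atomless distribution on a set of doubling dimension $k$.

## 6 Lower Bounds for Points Near a Flat

We now show that the exponent $k/p$ is correct to within an additive constant. Fix a finite $p$ and an integer $k>p$. Constants in this section may depend on both. By padding with zero coordinates, we may assume that $2k$ divides $d$.

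The kd-trees considered here may use any cuts and may have empty leaves. We also consider *box trees*, which are arbitrary binary hierarchies on the points with bounding boxes as regions. These include boxed kd-trees and binary R-trees.

Divide the coordinates into $k$ equal blocks. Map $z\in[0,1]^k$ to the point having value $z_j$ throughout block $j$. The image is a *patch* of a $k$-flat. Given an integer $u$ with $\sqrt d/2\le u\le d$, put

$$\gamma=\frac{(k+2)\ln d}{u},\qquad g=\left\lfloor\frac{(6k\gamma)^{-1/p}}{10}\right\rfloor,\qquad n=g^k=\Theta\big((u/\log d)^{k/p}\big).$$

Divide $[0,1]^k$ into $g^k$ equal cubes. Their centers map to a grid on the patch with spacing $a=(d/k)^{1/p}/g$.

**Lemma 6.1.** *For large $d$, the grid points can be moved by at most $a/10$ each to form a set $S\subset[0,1]^d$ of dimension at most $k$, such that the bounding box of any $u$ points spans $[0,1]$ in all but fewer than $u$ coordinates.*

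**Proof** Independently for each coordinate of each point, reset it to 0 with probability $\gamma$ and to 1 with probability $\gamma$. Note that $n\le d^k$.

By Chernoff's bound, some point has more than $6\gamma d$ resets with probability at most $ne^{-2\gamma d}=o(1)$. Otherwise each point moves by at most $(6\gamma d)^{1/p}\le a/10$.

If the bounding box property fails, then there are $u$ points, $u$ coordinates, and a value in $\{0,1\}$ for each of these coordinates that none of the points takes there. This has probability at most

$$(2dn)^u(1-\gamma)^{u^2}\le(2/d)^u=o(1).$$

Finally, all distances change by factors between $0.8$ and $1.2$. The volume bound on the flat gives $|Y|\le(1+3\Phi(Y))^k\le(4\Phi(Y))^k$ for $Y\subseteq S$. □

The next proof uses the observation, also used in [BD26], that a cell cut along few axes remains close to the query.

**Lemma 6.2.** *Let $S$ be this set, with $n\ge u$, and let $q\in[0,1]^d$ have $r>2(2u)^{1/p}$. Then every box tree has at least $n/u-1$ unavoidable nodes, and every ordinary kd-tree has at least $n$.*

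**Proof** Call a node *big* if it holds at least $u$ points. Its region is within distance $u^{1/p}$ of $q$, so it is unavoidable. The children of big nodes that are not themselves big partition $S$. There are at least $n/u$ of them, and the number of big nodes is one less.

In an ordinary kd-tree, let $w$ be such a child, holding $j<u$ points. Consider a nonempty node at most $u$ levels below the parent of $w$. Its cell misses $q$ in at most $2u$ coordinates, and by at most 1 in each, so it is unavoidable.

Either all $j$ nonempty leaves in the subtree of $w$ are nodes of this kind, or the subtree contains a path of $u$ such nodes. In both cases it has at least $j$ unavoidable nodes. Now sum over $w$. □

**Theorem 6.1.** *Fix $1\le p<\infty$ and an integer $k>p$. For all large $d$ there are sets of dimension at most $k$, each obtained by moving the points of a grid on a $k$-flat by at most a tenth of the spacing, with the following properties.*

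*(a) The first set has $n=\Theta((d/\log d)^{k/p})$ points. There is a query for which every ordinary kd-tree has at least $n$ unavoidable nodes, and every box tree has $\Omega(n/d)$.*

*(b) The second set has $n=\Theta((\sqrt d/\log d)^{k/p})$ points. For a query drawn uniformly from the patch, with probability at least $1/2$, every ordinary kd-tree has at least $n$ unavoidable nodes, and every box tree has $\Omega(n/\sqrt d)$.*

**Proof** For (a), take $u=\lfloor d/(3\cdot5^p)\rfloor$. Let $q$ be 0 on half of each block and 1 on the other half. Its distance from the flat is $d^{1/p}/2$, and $a\le d^{1/p}$. So $r\ge0.4d^{1/p}>2(2u)^{1/p}$.

For (b), take $u=\lfloor\sqrt d\rfloor$, so that $a=\Theta((u\log d)^{1/p})$. With probability $1/2$, the first parameter of the query is at least $1/(4g)$ from every grid value. Then $r\ge a/4-a/10>2(2u)^{1/p}$ for large $d$.

In both cases $n/u\to\infty$ because $k>p$, and Lemma 6.2 applies. □

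## 7 A Lower Bound for the Max Metric

For the max metric and $\epsilon=1$, Theorem 5.1(a) gives $(C\log k\log\log k)^k\log(n\Delta)$ nodes for large $k$, whatever the value of $d$. We show that the base of this exponential cannot be reduced below $(\log k)^{1-o(1)}$.

The idea is to build a hierarchy of clusters in which every cut reveals much more about the finest level than about the coarser ones. We first construct one coordinate. Notation in this section is local.

Let $k$ be a large integer, and let $J$ be the largest integer with $(16J)^{2^{J+1}}\le k/10$. Then

$$2^J=\Omega(\log k/\log\log\log k).$$

Put $c=2^J$, $R=16J$, $\theta=1/(2J)$ and $e_j=2^{-R^j}$. Define three random variables.

- The variable $\xi\in\{0,\ldots,c-1\}$ equals $t\ge1$ with probability $\nu_t=e_{2t}$, and equals 0 with the remaining probability $\nu_0$.
- Given $\xi=t$, the variable $X$ equals $t+1$ with probability $\beta_t=e_{2t+1}$, and otherwise equals $t$.
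- The variable $W$ is $X$ plus an independent uniform number in $[0,1/10]$.

Let $\mu$ be the distribution of $W$. Every possible value of $(\xi,X)$ has probability at least $\pi=e_{2c}\ge2^{-k/10}$.

**Lemma 7.1.** *For every interval $I$,* $\;\mathbf{E}\big[\Pr(W\in I\mid\xi)^2\big]\le\mu(I)^{2-\theta}$.

**Proof** Write $x=\mu(I)$, which we may assume positive. Let $m_t=\Pr(X=t)$, $\phi_t=\Pr(W\in I\mid X=t)$ and $\psi_t=\Pr(W\in I\mid\xi=t)$. We must bound $\sum_t\nu_t\psi_t^2$.

For $1\le t<c$ we have $m_t\ge\nu_{t-1}\beta_{t-1}\ge\beta_{t-1}^2$ and $\nu_t=\beta_{t-1}^R$. Thus

$$\nu_t/m_t^2\le\beta_{t-1},\qquad\text{and also}\qquad\sum_t\beta_t\le2e_1.\tag{3}$$

Suppose first that $x\ge4e_1/\theta$. Put $P_{st}=\Pr(X=t\mid\xi=s)$. Then $\psi_s-x=\sum_t(P_{st}-m_t)(\phi_t-x)$. Since $\sum_tm_t(\phi_t-x)^2\le x(1-x)$, the Cauchy–Schwarz inequality gives

$$\sum_s\nu_s(\psi_s-x)^2\le x(1-x)\Big(\sum_{s,t}\frac{\nu_sP_{st}^2}{m_t}-1\Big).$$

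In the last sum, the term $(0,0)$ is at most 1 and the term $(s,s+1)$ is at most $\beta_s$. By (3), the term $(s,s)$ is at most $\beta_{s-1}$ for $s\ge1$. Hence

$$\sum_s\nu_s\psi_s^2\le x^2+4e_1x(1-x)\le x^2(1+\theta(1-x))\le x^{2-\theta}.$$

Otherwise $x<8J2^{-16J}\le2^{-12J}$, so $x^{\theta/2}\le1/8$. Since $\nu_t\psi_t\le x$, each term satisfies $\nu_t\psi_t^2\le x^2/\nu_t$. The $\nu_t$ fall by at least half at each step. So the terms with $\nu_t\ge x^{\theta/2}$, which include $t=0$, sum to at most $2x^{2-\theta/2}$.

For the other terms, $\beta_t=\nu_t^R\le x$, and so $\psi_t\le\phi_t+\beta_t\le2x/m_t$. By (3) they sum to at most $8e_1x^2\le x^2$. The total is at most $3x^{2-\theta/2}\le x^{2-\theta}$. □

Let $d=\lceil2^{k/4}\rceil$. To generate the data, take a complete $2^k$-ary tree of depth $J+1$, which we call the *hierarchy*. Do the following independently for each coordinate. Each vertex at depth $1\le j\le J$ draws the $j$th most significant of the $J$ bits of $\xi$, conditionally on the bits drawn by its ancestors. Each leaf then draws $W$ conditionally on $\xi$. This gives a set $S$ of $n=2^{k(J+1)}$ points, each distributed according to $\mu^d$.

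**Lemma 7.2.** *With probability tending to 1 as $k$ grows:*

*(i) $S$ has dimension at most $k$ in the max metric;*

*(ii) each point has at least $d/2$ coordinates that are at most $1/10$;*

*(iii) every axis-parallel rectangle of $\mu^d$-measure at least $2\cdot2^{-kJ}$ has a point of $S$ in its interior.*

**Proof** (i) Consider two points whose lowest common ancestor in the hierarchy has depth $j$. Their distance is at most $2^{J-j}+1/10$. In each coordinate, with probability at least $\pi^2$, one has $X=0$ and the other has $\xi=2^{J-j}-1$ and $X=2^{J-j}$. So, except with probability $n^2e^{-\pi^2d}=o(1)$, every such distance is within $1/10$ of $2^{J-j}$.

Suppose that the depths $j$ of the pairs in a subset $Y$ range from $j_0$ to $j_1$. Then $|Y|\le2^{k(j_1-j_0+1)}$ and $\Phi(Y)\ge\frac9{11}2^{j_1-j_0}$, as required.

(ii) Since $\Pr(X=0)\ge3/4$, Hoeffding's inequality bounds the failure probability by $ne^{-d/8}=o(1)$.

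(iii) Fix a rectangle of measure $x\ge2^{-kJ}$ and a vertex at depth 1. Let $Z$ count the leaves below this vertex whose points lie in the rectangle. Then $\mathbf{E}Z=2^{kJ}x\ge1$.

Two distinct leaves are independent and identically distributed given the bits they share, and these bits are a function of $\xi$. By Jensen's inequality and Lemma 7.1, applied in each coordinate, both points lie in the rectangle with probability at most $x^{2-\theta}$. Therefore

$$\Pr(Z>0)\ge\frac{(\mathbf{E}Z)^2}{\mathbf{E}Z^2}\ge\frac1{1+x^{-\theta}}\ge2^{-k/2-1}.$$

The $2^k$ subtrees at depth 1 are independent. So the rectangle is empty with probability at most $\exp(-2^{k/2-1})$.

Now divide each axis into $T=2d\cdot2^{kJ}$ intervals of equal $\mu$-measure. A rectangle as in (iii) has all sides of measure at least $4d/T$. Shrinking it to an open rectangle aligned with this division retains a fraction at least $(1-1/(2d))^d\ge1/2$ of its measure. There are at most $(T+1)^{2d}=\exp(O(2^{k/4}kJ))$ aligned rectangles, and a union bound completes the proof. □

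**Theorem 7.1.** *For every sufficiently large integer $k$ there is a set $S\subset\mathbf{R}^d$, with $d=\lceil2^{k/4}\rceil$, that has dimension at most $k$ in the max metric and satisfies $\log(n\Delta)=O(k\log\log k)$, with the following property. For every kd-tree on $S$, ordinary or boxed, there is a query with at least*

$$\left(\frac{\log k}{C\log\log\log k}\right)^k$$

*unavoidable nodes.*

**Proof** Take a set satisfying Lemma 7.2 and the distance estimates in its proof, so that $\Delta=O(2^J)$. Bounding boxes lie within cells, so it suffices to consider a boxed tree. Regard its root cell as all of $\mathbf{R}^d$.

Put $\alpha=2^{-k(J-1)}$, and call a node *heavy* if its cell has measure at least $\alpha$. Applying (iii) to two halves of the cell shows that a heavy node is internal. The children of heavy nodes that are not heavy cover the space, so there are more than $1/\alpha$ of them. Hence there are at least $1/\alpha$ heavy nodes.

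Call a coordinate *free* for a heavy node if that side of its cell has measure at least $1-\pi/2$. At most $2\ln(1/\alpha)/\pi\le2kJ/\pi$ coordinates are not free. If $i$ is free, the part of the cell with $x_i\ge c$ has measure at least $\alpha\pi/2\ge2\cdot2^{-kJ}$. By (iii), the node holds a point with $x_i\ge c$.

Form a set $P$ by drawing $k^2$ coordinates independently and uniformly. For a given heavy node, $P$ contains a coordinate that is not free with probability at most $2k^3J/(\pi d)=o(1)$. By (ii), except with probability $n2^{-k^2}=o(1)$, every data point has a coordinate in $P$ that is at most $1/10$. By Markov's inequality, we can fix a set $P$ that has this last property and is entirely free for at least half of the heavy nodes.

Let $q_i=3c/2$ for $i\in P$, and let $q_i=c/2$ otherwise. Then $r\ge3c/2-1/10$. All data coordinates lie in $[0,c+1/10]$. So if $P$ is free for a heavy node, its bounding box is within distance $c/2+1/10<r/2$ of $q$.

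The number of unavoidable nodes is therefore at least $\frac12\,2^{k(J-1)}\ge(2^J/4)^k$. □

**Corollary 7.1.** *Let $f(k)$ be the least number such that every set of dimension at most $k$ in the max metric, in any ambient dimension, has a boxed kd-tree in which every 2-approximate priority search visits at most $f(k)\log(n\Delta)$ nodes. Then, as the integer $k$ tends to infinity,*

$$f(k)=(\log k)^{(1+o(1))k}.$$

**Proof** Combine Theorems 5.1(a) and 7.1. □
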